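# On the Computational Efficiency of Training Polynomial Networks with Threshold Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant-depth networks with the squared activation can be learned in polynomial time by linearization. This method stops working once two hidden neurons are thresholds. We study constant-depth networks with any number of squared neurons, arbitrary weights, and a constant number of threshold or ReLU neurons. More generally, we study arbitrary Boolean functions of $k$ polynomial threshold functions of degree $d$. The inputs may come from any unknown distribution on $\mathbb R^n$ whose density is at most $B$ times the Gaussian density, and the labels may be arbitrary. For all fixed $k$ and $d$ we obtain error $O(\mathrm{opt})+\epsilon$ from $\mathrm{poly}(n,B/\epsilon)$ examples in time $\mathrm{poly}(n)\cdot 2^{\mathrm{polylog}(B/\epsilon)}$. Among combinations of nonlinear thresholds, an exponent of $n$ independent of $\epsilon$ was previously known only for intersections of quadratics, with exactly Gaussian inputs and noiseless labels.

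## 1 Introduction

Neural networks are used because their hidden layers can build nonlinear features of the input. A theory of efficient training should therefore identify architectures and distributions for which unknown nonlinear features can be learned.

Livni, Shalev-Shwartz and Shamir [17] examined this question through the choice of activation function. With threshold activation, even depth 2 is hard to learn. With the squared activation, a network of constant depth computes a polynomial of constant degree, so it can be learned in polynomial time whatever its width. They called these *polynomial networks*.

We consider networks that use both activations. A basic example is a wide polynomial network with a few outputs, followed by a threshold network that makes the decision. Such a predictor has the form

$$F(x)=\Phi\big(\mathrm{sign}\,f_1(x),\dots,\mathrm{sign}\,f_k(x)\big),$$

where the $f_i:\mathbb R^n\to\mathbb R$ are polynomials of degree at most $d$ and $\Phi:\{\pm1\}^k\to\{\pm1\}$ is arbitrary. Denote this class by $\mathcal T_{k,d}$. Linearization turns $F$ into a function of $k$ halfspaces, and no polynomial-time algorithm is known for learning those under general distributions, even for $k=2$. A search for a few relevant input directions does not help either, since $F$ may depend on all $n$ of them.

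Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. For a distribution of examples $(x,y)\in\mathbb R^n\times\{\pm1\}$, let $\mathrm{opt}=\inf_{F\in\mathcal T_{k,d}}\Pr[F(x)\ne y]$. Our main result is the following.

**Theorem 1.** *For every $k,d$ there are a constant $C$ and an algorithm with the following guarantee. The algorithm is given $B\ge1$, $\epsilon\in(0,1/4)$, and examples from any distribution whose $x$-marginal $\mu$ satisfies $\mu\le B\gamma$. With probability at least $0.9$ it returns a classifier with error at most $C\cdot\mathrm{opt}+\epsilon$. The number of examples and the time needed to evaluate the classifier are at most $(nB/\epsilon)^C$. The training time is at most*

$$n^C\cdot 2^{\log^C(B/\epsilon)}.$$

Logarithms are to base 2. We count real arithmetic operations, and treat eigendecomposition and matrix exponentiation as polynomial-time primitives. The distribution $\mu$ is unknown. For instance, it may be a Gaussian conditioned on an arbitrary event of probability $1/B$. The training time is polynomial in $n$ whenever $B/\epsilon\le 2^{(\log n)^{1/C}}$.

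Earlier results for this class are as follows.

- For $d=1$, Gaussian inputs allow a reduction to few dimensions [21]. Diakonikolas, Iakovidis, Kane and Ma [8] handle label noise and distributions that are smooth relative to the Gaussian, for targets that depend on a few linear projections.
- For general $d$ and Gaussian inputs, polynomial regression takes time $n^{\mathrm{poly}(1/\epsilon)}$ [12, 14]. Combining the margin technique of [15] with anti-concentration [5] gives $n^{O(\log(1/\epsilon))}$ in the noiseless case.
- The closest work is by Diakonikolas, Kane, Ma, Ren and Tran [9]. They asked whether the exponent of $n$ can be made independent of $\epsilon$ for *intersections* of *quadratics*, and obtained time $n^{O(k)}2^{O_k(\log^3(1/\epsilon))}$ for Gaussian inputs and noiseless labels.

Theorem 1 removes the restrictions of [9] on the degree and on the top function. It also allows non-Gaussian inputs and adversarial label noise. Its proof rests on two structural results, in which $\ell=O(\log(B/\epsilon))$.

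- A polynomial can be far smaller on the data than under $\gamma$. We show that $\mathrm{poly}(\ell)$ polynomials, computable from unlabeled examples, account for all such cancellations (Thm. 2).
- We compute $\mathrm{poly}(\ell)$ tests, again from unlabeled examples. If the low powers of $f_1,\dots,f_k$ are uncorrelated with all the tests, then the $f_i$ have the moments of polynomials of a true Gaussian (Thm. 3).

We do not obtain a running time polynomial in $1/\epsilon$, a question that [9] also leaves open. Our constant $C$ grows rapidly with $k$ and $d$, and in the special case treated in [9] their exponents are better than ours.

## 2 The Hardness of Learning with Threshold Neurons

Known results explain the two restrictions in Theorem 1.

The first is that $k$ is constant. Under cryptographic assumptions, intersections of polynomially many halfspaces cannot be learned efficiently [16], and neither can intersections of any growing number of halfspaces [6]. Gaussian inputs do not remove the dependence on $k$: statistical query algorithms need complexity $n^{\Omega(k)}$ for intersections of $k$ quadratics [9].

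The second is the density bound. Without it, the problem includes distribution-free learning of an intersection of two halfspaces. Finding a consistent network of that form is NP-hard [4]. For improper learning, time $2^{\tilde O(\sqrt n)}$ was obtained only recently [1].

## 3 Polynomial Networks with a Few Thresholds

### 3.1 Expressiveness

The threshold neurons need not be at the top of the network.

**Corollary 1.** *Fix $t$ and $u$. Theorem 1 holds for the classifiers obtained by taking the sign of a depth-$t$ network, of any size and with any weights, in which at most $u$ neurons are thresholds or ReLUs and all other neurons are linear or squared.*

To see this, fix an on/off pattern for the $u$ special neurons. Their inputs and the output of the network then become polynomials of degree at most $2^t$. The signs of these $(u+1)2^u$ polynomials determine the true pattern, layer by layer, and then the label.

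### 3.2 Polynomials under Dense Distributions

Call a probability measure $\nu$ *$\ell$-dense* if $\nu\le2^\ell\gamma$. We always take $\ell$ larger than a suitable constant. Constants, and polynomials written $\mathrm{poly}(\ell)$, may depend on $k$ and on degree bounds, but never on $n$. Let $\mathcal P_j$ be the polynomials of degree at most $j$. Write $\|p\|$ for the norm in $L^2(\gamma)$, $\|p\|_\nu$ for the norm in $L^2(\nu)$, and $\nu_S$ for $\nu$ conditioned on $S$. For $f=(f_1,\dots,f_k)$ write $f^\alpha=\prod_if_i^{\alpha_i}$. In this subsection, "compute" means compute in time $\mathrm{poly}(n,\ell)$ from the moments of $\nu$ up to a constant degree.

The ratio $\|f\|/\|f\|_\nu$ can be exponential in $\ell$. If $\nu$ lives near a hypersurface $\{A=0\}$, this happens for every multiple of $A$, so the space of such polynomials has dimension growing with $n$. The next theorem says that few generators always suffice.

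**Theorem 2.** *For an $\ell$-dense $\nu$ we can compute $\psi_1,\dots,\psi_D\in\mathcal P_d$, with $D\le\mathrm{poly}(\ell)$ and $\|\psi_a\|_\nu=1$, such that every $f\in\mathcal P_d$ can be written as*

$$f=\sum_{a=1}^D\psi_ar_a,\qquad r_a\in\mathcal P_d,\qquad \|r_a\|\le\mathrm{poly}(\ell)\,\|f\|_\nu .$$

The proof, in Appendix A.2, controls the inverse of a Gram operator through iterated commutators. This device comes from Beals' work on pseudodifferential operators [2].

**Theorem 3.** *Fix $q$, and let $K,1/\eta\le\mathrm{poly}(\ell)$. Let $\nu$ be $\ell$-dense, and let $\psi_1,\dots,\psi_D\in\mathcal P_d$ be given, with $D\le K$ and $|\psi_a|\le K$ almost surely under $\nu$. We can compute a list of at most $K'=\mathrm{poly}(\ell)$ sets, called tests, each defined by a polynomial inequality of constant degree, with the following property. Suppose that $f_i=\sum_a\psi_ar_{a,i}$ for $i\le k$, with $r_{a,i}\in\mathcal P_d$ and $\|r_{a,i}\|\le K$, and that*

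$$|\mathrm{Cov}_\nu(f^\alpha,\mathbf 1_T)|\le1/K'\quad\text{for all tests }T\text{ and all }|\alpha|\le q .$$

*Then there are $R_1,\dots,R_k\in\mathcal P_d$ with $|\mathbb E_\nu f^\alpha-\mathbb E_\gamma R^\alpha|\le\eta$ for all $|\alpha|\le q$.*

It is known that sufficiently regular polynomials behave like new Gaussian variables [7, 13]. In Appendix A.3 we construct a measure-preserving flow that approximately exchanges such polynomials with new coordinates. This keeps the density bound intact and needs only $\mathrm{poly}(\ell)$ new coordinates.

Gaussian-like moments are enough for weak learning.

**Lemma 1.** *There are constants $q,c_0,\eta_0>0$, depending only on $k$ and $d$, with the following property. Let $g_1,\dots,g_k$ be random variables with $|\mathbb Eg^\alpha-\mathbb E_\gamma R^\alpha|\le\eta_0$ for all $|\alpha|\le q$, where $R_i\in\mathcal P_d$ and $\|R_i\|=1$. Then for every $\Phi$ there is a polynomial $Q$ of degree at most $q$ with $\mathbb EQ(g)^2\le1$ and $\mathbb E[\Phi(\mathrm{sign}\,g)Q(g)]\ge c_0$.*

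The proof, in Appendix A.4, uses Newman's polynomials [19] in the manner of [3, 15].

### 3.3 Training Time

The algorithm looks for a region on which Lemma 1 applies, and runs polynomial regression there. It splits cells by tests that correlate with some $f^\alpha$, and merges cells with similar conditional moments, as in multicalibration [11] and boosting by branching programs [18]. When this stops, each sizable cell either satisfies Lemma 1 or makes some $f_i$ much smaller than before. In the second case we restrict to such cells and start again. Anti-concentration allows only $O(\ell)$ restarts.

These decisions depend on the unknown $f_i$. However, all the lists involved have length $\mathrm{poly}(\ell)$, so the decisions form an *advice string* of $\mathrm{poly}(\ell)$ bits. We try every string.

> **Figure 1: The weak learner for one advice string.** The parameter $\rho=\Theta(1/\ell)$ is set in Appendix A.5.
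>
> 1. Set $S=\mathbb R^n$.
> 2. Compute $\psi_1,\dots,\psi_D$ for $\mu_S$ by Thm. 2. Start with the single cell $\{x\in S:\sum_a\psi_a(x)^2\le D/\rho\}$.
> 3. While the advice asks for a split: compute the tests of Thm. 3 for the named cell, split it by the named test, and perform the named merges.
> 4. If the advice asks for a restart, let $S$ be the union of the named cells and go to step 2.
> 5. Otherwise, fit a polynomial of degree $qd$ to the labels on the named cell by least squares. Return it, clipped to $[-1,1]$ on the cell and set to $0$ elsewhere.

**Theorem 4.** *Suppose that $\mu$ is $\ell_0$-dense and that some $F\in\mathcal T_{k,d}$ has error at most $c_0^2/32$. Using $\mathrm{poly}(n,2^{\ell_0})$ examples and time $\mathrm{poly}(n)2^{\mathrm{poly}(\ell_0)}$, we can find with probability at least $0.9$ a function $h:\mathbb R^n\to[-1,1]$ with $\mathbb E[yh(x)]\ge2^{-O(\ell_0)}$. It can be evaluated in time $\mathrm{poly}(n,\ell_0)$.*

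Theorem 1 follows by boosting with bounded weights [10]. The overall plan of partitioning a smooth distribution, learning weakly on a cell and boosting also appears in [8], where the cells are defined by linear functions.

## A Proofs

### A.1 Gaussian facts

Inner products are taken in $L^2(\gamma)$. Let $\mathcal H_j=\mathcal P_j\ominus\mathcal P_{j-1}$, and let $\Pi_j$ be the orthogonal projection on $\mathcal P_j$, with $\mathcal P_j=0$ for $j<0$. The adjoint of $\partial_i$ is $\partial_i^*=x_i-\partial_i$. We have

$$[\partial_i,\partial_{i'}^*]=\delta_{ii'},\qquad \partial_i\Pi_j=\Pi_{j-1}\partial_i,\qquad\partial_i^*\Pi_j=\Pi_{j+1}\partial_i^* .$$

The operator $N=\sum_i\partial_i^*\partial_i$ equals $j$ on $\mathcal H_j$. The Hermite polynomials $H_\alpha=\partial^{*\alpha}1/\sqrt{\alpha!}$ form an orthonormal basis.

For $0\ne p\in\mathcal P_j$ we use two inequalities:

- Hypercontractivity [20]: $\|p\|_{L^r(\gamma)}\le r^{j/2}\|p\|$ for $r\ge2$.
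- Carbery–Wright [5]: $\gamma(|p|\le t\|p\|)\le O(j\,t^{1/j})$ for $j\ge1$ and $t>0$.

Let $\nu$ be $\ell$-dense. For every function $g$ and every $r\ge1$,

$$\|g\|_{L^r(\nu)}\le\|g\|_{L^{r\ell}(\nu)}\le2\|g\|_{L^{r\ell}(\gamma)}.\tag{1}$$

Hence, for constant $j$ and $r$ and for $p\in\mathcal P_j$,

$$\Omega(2^{-j\ell})\,\|p\|\le\|p\|_{L^r(\nu)}\le\mathrm{poly}(\ell)\,\|p\| .\tag{2}$$

For the lower bound, apply Carbery–Wright with $t$ chosen so that the exceptional set has $\nu$-measure at most $1/2$.

Fix a constant $s$. For a polynomial $h$ of constant degree, define $\tau_h\in\mathcal P_s$ by $\langle\tau_h,p\rangle=\mathbb E_\nu[hp]$ for all $p\in\mathcal P_s$. Then

$$\|\tau_h\|\le\mathrm{poly}(\ell)\,\|h\|_{L^1(\nu)}.\tag{3}$$

Indeed, $|\mathbb E_\nu hp|\le\|h\|_{L^{1+1/\ell}(\nu)}\|p\|_{L^{\ell+1}(\nu)}$. The second factor is at most $\mathrm{poly}(\ell)\|p\|$ by (1). By interpolation, the first is at most $\|h\|_{L^1(\nu)}\big(\|h\|_\nu/\|h\|_{L^1(\nu)}\big)^{2/(\ell+1)}$, which is $O(\|h\|_{L^1(\nu)})$ by (2).

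### A.2 Proof of Thm. 2

We add generators in levels $j=0,\dots,d$. A generator $\psi_a$ of level $j_a$ lies in $\mathcal P_{j_a}$, and level $0$ consists of the constant $1$. Define

$$\mathcal L_j=\bigoplus_a\mathcal P_{j-j_a},\qquad E_j:\mathcal L_j\to(\mathcal P_j,\|\cdot\|_\nu),\qquad E_j(r)=\sum_a\psi_ar_a,\qquad \Gamma_j=E_j^*E_j .$$

The space $\mathcal L_j$ carries the Gaussian norm, and $E_j$ is onto. After level $j$ we require that there are $\mathrm{poly}(\ell)$ generators, and that the nonzero eigenvalues of $\Gamma_0,\dots,\Gamma_j$ are at least $1/\mathrm{poly}(\ell)$. For $j=0$ this is clear, and for $j=d$ it is the theorem.

Suppose that the levels below $j$ have been built, with $D$ generators in total. Let $\tau_{ab}=\tau_{\psi_a\psi_b}$ with $s=2d$. By (3), $\|\tau_{ab}\|\le\mathrm{poly}(\ell)$. For $t\le j$, the $(a,b)$ block of $\Gamma_t$ is $r\mapsto\Pi_{t-j_a}(\tau_{ab}r)$. Choose $K=\mathrm{poly}(\ell)$ such that $\|\Gamma_t\|_{\rm op}\le K$ for $t\le j$, and the nonzero eigenvalues of $\Gamma_t$ are at least $1/K$ for $t<j$. Put $\lambda=c/K^2$ for a small constant $c$. We will show that $\Gamma_j$ has only $\mathrm{poly}(\ell)$ eigenvalues in $(0,\lambda^2]$.

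**Commutators.** Acting on each component, $\partial_i$ maps $\mathcal L_t$ to $\mathcal L_{t-1}$, and $\partial_i^*$ maps $\mathcal L_t$ to $\mathcal L_{t+1}$. Let $L=(L_t)_{t\le j}$ be a family of operators on these spaces. For a word $w$ in the $2n$ letters $\partial_i,\partial_i^*$, let $\mathrm{ad}_wL$ be the iterated commutator. We consider it only on those $\mathcal L_t$ for which $t$ plus the number of starred letters is at most $j$, so it involves only $L_0,\dots,L_j$. Set

$$|L|_m^2=\sum_{|w|=m}\|\mathrm{ad}_wL\|_{\rm op}^2 .$$

The commutator of $\partial_i$ or $\partial_i^*$ with multiplication by $\tau$ is multiplication by $\pm\partial_i\tau$. So the blocks of $\mathrm{ad}_w\Gamma$ are projected multiplications by derivatives of $\tau_{ab}$. On polynomials of constant degree, multiplication by a constant-degree polynomial $g$ has norm $O(\|g\|)$. Also $\sum_i\|\partial_ig\|^2=O(\|g\|^2)$. Therefore $|\Gamma|_m\le\mathrm{poly}(\ell)$ for $m\le2j$.

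Let $G=(\lambda+\Gamma)^{-1}$ and $Q=\lambda G$. For a single letter, $\mathrm{ad}\,G=-G(\mathrm{ad}\,\Gamma)G$. By the Leibniz rule, $\mathrm{ad}_wG$ is a signed sum of products $G(\mathrm{ad}_{w_1}\Gamma)G\cdots(\mathrm{ad}_{w_r}\Gamma)G$ over the ordered partitions of $w$ into nonempty subwords. For each partition of the positions, the sum over words of the squared norm bounds factorizes. Thus

$$|Q|_m\le\mathrm{poly}(\ell)\qquad(m\le2j).\tag{4}$$

**Removing the lower levels.** Define $\sigma(L)=\sum_i\partial_i^*L\partial_i$ and $\Sigma(L)=\sum_{b\ge0}(-1)^b\sigma^b(L)/b!$. The second sum is finite. Since $N\le j$ on these spaces, $\|\sigma(L)\|_{\rm op}\le j\|L\|_{\rm op}$. The commutation relations give $\partial_i\sigma^b(L)=\sigma^b(\partial_iL)+b\,\sigma^{b-1}(L\partial_i)$. This identity and its adjoint yield

$$\partial_i\Sigma(L)=\Sigma([\partial_i,L]),\qquad\Sigma(L)\partial_i^*=\Sigma([L,\partial_i^*]).$$

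Let $Z$ be $\Sigma(Q)$ acting on $\mathcal L_j$. Let $e_a$ have the constant $1$ in component $a$ and zero elsewhere. The vectors $\partial^{*\alpha}e_a/\sqrt{\alpha!}$, with $e_a\in\mathcal L_{j-|\alpha|}$, form an orthonormal basis of $\mathcal L_j$. Since $\Sigma(L)e_b=Le_b$,

$$\langle\partial^{*\alpha}e_a,\,Z\,\partial^{*\beta}e_b\rangle=\pm\langle e_a,(\mathrm{ad}_wQ)e_b\rangle,$$

where $w$ consists of the letters of $\partial^\alpha$ and $\partial^{*\beta}$. By (4), the Frobenius norm of $Z$ satisfies

$$\|Z\|_F^2\le D^2\sum_{m\le2j}|Q|_m^2\le\mathrm{poly}(\ell).$$

For $t<j$, let $P_t$ be the orthogonal projection on $\ker E_t$. Then $\|Q_t-P_t\|_{\rm op}\le\lambda K$. Define $Y=-\sum_{b\ge1}(-1)^b\sigma^b(P)/b!$ on $\mathcal L_j$. It follows that

$$\|Q_j-Y-Z\|_{\rm op}=O(\lambda K).\tag{5}$$

Moreover, the range of $E_jY$ lies in $\mathcal P_{j-1}$. Indeed, if $r\in\ker E_{j-|\beta|}$, then $\sum_a\psi_a\partial^{*\beta}r_a$ agrees with $x^\beta\sum_a\psi_ar_a=0$ up to terms of degree below $j$.

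**Counting small eigenvalues.** Let $V$ be spanned by the eigenvectors of $\Gamma_j$ with eigenvalues in $(0,\lambda^2]$. Suppose that $\dim V>\|Z\|_F^2/\lambda^2$. Then some unit vector $v\in V$ has $\|Zv\|\le\lambda$. Also $\|Q_jv-v\|\le\lambda$, so (5) gives $\|v-Yv\|=O(\lambda K)$.

Since $\|E_jv\|_\nu\le\lambda$, we get $\|E_jYv\|_\nu=O(\lambda K^{3/2})$. The polynomial $E_jYv$ lies in $\mathcal P_{j-1}$, so it has a preimage $u\in\mathcal L_{j-1}\subseteq\mathcal L_j$ with $\|u\|=O(\lambda K^2)$. Then $Yv-u$ lies in $\ker E_j$ and is at distance $O(\lambda K^2)<1$ from $v$. This is impossible, because $v$ is a unit vector orthogonal to $\ker E_j$. Hence $\dim V\le\mathrm{poly}(\ell)$.

Take a $\nu$-orthonormal basis of $E_jV$ as the generators of level $j$. This does not change $\mathcal L_t$ for $t<j$. Every $f\in\mathcal P_j$ is a $\nu$-orthogonal sum of an element of $E_jV$ and the image of a combination of eigenvectors with eigenvalues above $\lambda^2$. So $f$ now has a preimage of norm at most $\|f\|_\nu/\lambda$. This completes the induction. ∎

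### A.3 Proof of Thm. 3

We first construct a change of variables in Gaussian space, and then return to the theorem.

Fix a constant $s$. We add independent standard Gaussian variables $u=(u_1,u_2,\dots)$, each with a weight in $\{1,\dots,s\}$. Each $x_i$ has weight $1$. Let $\mathcal W$ be the polynomials in $(x,u)$ of weighted degree at most $s$, graded by the weighted degree of the Hermite basis. The symbol $\mathcal H_a$ continues to denote polynomials in $x$ alone.

A *rotation of error $\xi$* is an invertible measure-preserving map $\Theta$ of the Gaussian space, defined almost everywhere, together with an orthogonal operator $U$ on $\mathcal W$ that preserves the grading, such that

$$\|g\circ\Theta-Ug\|_{L^r(\gamma)}\le\xi\,r^s\|g\|\qquad(g\in\mathcal W,\ r\ge2).\tag{6}$$

The inverse of a rotation has the same error, and errors add under composition.

Call $A\in\mathcal H_a$ *$\delta$-regular* if $|\langle A,vv'\rangle|\le\delta$ for all $0<b<a$ and all unit vectors $v\in\mathcal H_b$, $v'\in\mathcal H_{a-b}$.

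**Lemma 2.** *Let $A_1,\dots,A_m\in\mathcal H_a$ be orthonormal and $\delta$-regular, where $1\le a\le s$. Let $u_1,\dots,u_m$ be new variables of weight $a$. There is a rotation of error $O(m\delta)$ with $UA_l=u_l$ for all $l$. The operator $U$ fixes every polynomial that has degree below $a$ in $x$ and does not involve the new variables. Any other auxiliary variables may be present, and the rotation does not act on them.*

*Proof.* We use the product formula for Hermite expansions [20, Section 2.7]. It writes multiplication by $A\in\mathcal H_a$ as $\sum_{b=0}^aA^{(b)}$, where $A^{(b)}$ maps $\mathcal H_j$ to $\mathcal H_{j+a-2b}$. Up to a constant depending on $a,b,j$, this map contracts $b$ indices of the two coefficient tensors and symmetrizes.

If $A$ is $\delta$-regular, every proper matrix flattening of its tensor has operator norm $O(\delta)$. So $A^{(b)}$ has norm $O(\delta)$ on $\mathcal W$ for $0<b<a$. Write $c_A=A^{(a)}$. Multiplication is self-adjoint, so $A^{(0)}=c_A^*$. The identity $2\nabla A\cdot\nabla_xg=(NA)g+A\,Ng-N(Ag)$ gives $\nabla A\cdot\nabla_xg=\sum_bb\,A^{(b)}g$.

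Consider the vector field

$$\mathcal G=\sum_{l=1}^m\Big(\frac{u_l}{a}\,\nabla A_l\cdot\nabla_x-A_l\,\partial_{u_l}\Big).$$

Its divergence with respect to the Gaussian measure is $\sum_l(-u_lNA_l/a+u_lA_l)=0$, so its flow $\Theta_t$ preserves that measure. The field is integrable. Hence almost every trajectory has finite length on bounded time intervals, and exists for all time.

The formulas above show that, as a map from $\mathcal W$ to $L^2(\gamma)$, $\mathcal G$ is within $O(m\delta)$ of

$$\mathcal G_0=\sum_l\big(u_lc_{A_l}-(c_{A_l}+c_{A_l}^*)\partial_{u_l}\big)=\sum_l\big(\partial_{u_l}^*c_{A_l}-c_{A_l}^*\partial_{u_l}\big).$$

This operator is antisymmetric and preserves the grading. Set $\Theta=\Theta_{\pi/2}$ and $U=e^{(\pi/2)\mathcal G_0}$. Then

$$g\circ\Theta-Ug=\int_0^{\pi/2}\big((\mathcal G-\mathcal G_0)e^{t\mathcal G_0}g\big)\circ\Theta_{\pi/2-t}\,dt .$$

The polynomial in parentheses has degree at most $2s$ and norm $O(m\delta)\|g\|$. Hypercontractivity and preservation of measure give (6).

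Finally, $\mathcal G_0A_l=u_l$ and $\mathcal G_0u_l=-A_l$, so $UA_l=u_l$. The polynomials claimed to be fixed are annihilated by $\mathcal G_0$. ∎

**Lemma 3.** *Let $a\le s$ and $\xi\in(0,1/2)$. Given $m$ polynomials $\tau\in\mathcal P_a$ of norm at most $1$, there is a rotation of error at most $\xi$, using $\mathrm{poly}(m/\xi)$ new variables, such that each $U\tau$ is within $\xi$ of a polynomial in the new variables alone. It is a composition of rotations from Lemma 2, and $U$ is computable in time $\mathrm{poly}(n,m/\xi)$.*

*Proof.* We use induction on $a$. The case $a=0$ is trivial. By splitting into components, we may assume that each $\tau$ lies in a single $\mathcal H_b$. Put $\delta=c\xi^2/m^2$ for a small constant $c$.

*Step 1: move the large factors.* For $\tau\in\mathcal H_a$ and $0<b<a$, the bilinear form $(v,v')\mapsto\langle\tau,vv'\rangle$ on $\mathcal H_b\times\mathcal H_{a-b}$ has Frobenius norm $O(1)$. Let $W_b\subseteq\mathcal H_b$ be spanned by the left singular vectors with singular value above $\delta$, over all such $\tau$. Its dimension is $O(m/\delta^2)$. Apply the induction hypothesis to orthonormal bases of the $W_b$, with accuracy $\delta$ divided by their total dimension. We get a rotation $U_1$ of error at most $\delta$ that sends each unit vector of each $W_b$ to within $\delta$ of a polynomial in $u$ alone.

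Let $\tilde A_\tau$ be the projection of $U_1\tau$ on $\mathcal H_a$. Because $U_1$ preserves the grading, $U_1\tau-\tilde A_\tau$ has degree below $a$ in $x$, and $\tilde A_\tau=0$ unless $\tau\in\mathcal H_a$.

We claim that $\tilde A_\tau$ is $O(\delta)$-regular. Let $\tau\in\mathcal H_a$, and take unit vectors $v\in\mathcal H_b$ and $v'\in\mathcal H_{a-b}$. Composition with a map is multiplicative, so (6) with $r=4$ gives

$$\langle\tilde A_\tau,vv'\rangle=\langle U_1\tau,vv'\rangle=\langle\tau,(U_1^{-1}v)(U_1^{-1}v')\rangle+O(\delta).$$

Let $\bar v$ and $\bar v'$ be the projections of $U_1^{-1}v$ and $U_1^{-1}v'$ on $\mathcal H_b$ and $\mathcal H_{a-b}$. Their other components have lower degree in $x$, so the last inner product equals $\langle\tau,\bar v\bar v'\rangle$. For each unit vector $w\in W_b$ we have $|\langle\bar v,w\rangle|=|\langle v,U_1w\rangle|\le\delta$. The definition of $W_b$ now gives $\langle\tau,\bar v\bar v'\rangle=O(\delta)$, proving the claim.

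*Step 2: move the regular parts.* Form the matrix with columns $\tilde A_\tau$. Let $A_l$ be its left singular vectors with singular value above $\xi/2$. There are at most $m$ of them, and each is $O(\delta\sqrt m/\xi)$-regular. Each $\tilde A_\tau$ is within $\xi/2$ of their span. Lemma 2 gives a rotation $U_2$ of error $O(m^{3/2}\delta/\xi)\le\xi/4$. Each $U_2U_1\tau$ is within $\xi/2$ of a polynomial

$$\sum_\beta H_\beta(u)\,g_{\tau,\beta}(x),\qquad g_{\tau,\beta}\in\mathcal P_{a-1},\quad\|g_{\tau,\beta}\|\le1,$$

which has $J=\mathrm{poly}(m/\xi)$ terms.

*Step 3: move what remains.* Apply the induction hypothesis to all the $g_{\tau,\beta}$, with accuracy $\xi/(2J)$ and further new variables. This gives a rotation $U_3$ that does not act on the earlier auxiliary variables. Take $U=U_3U_2U_1$. The recursion has constant depth, so all sizes are polynomial. ∎

#### Back to the proof of Thm. 3

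Take $s=2qd$. Let $h$ range over the monomials of degree at most $2q$ in $\psi_1,\dots,\psi_D$. There are $\mathrm{poly}(\ell)$ of them, and each is bounded by $\mathrm{poly}(\ell)$ almost surely. Apply Lemma 3 to the polynomials $\tau_h$, rescaled using (3). The accuracy $\xi$ will be chosen below. We write $\approx$ for an error of at most $\xi\cdot\mathrm{poly}(\ell)$, where this polynomial does not depend on $\xi$ or on the number of new variables.

Draw $x\sim\nu$ and an independent standard Gaussian $u'$, and put $(z,u)=\Theta^{-1}(x,u')$. Both pairs have $\ell$-dense laws. Let $G\in\mathcal W$ have norm at most $\mathrm{poly}(\ell)$. By (1) and (6),

$$G(z,u)\approx(U^{-1}G)(x,u')\quad\text{in }L^r,\text{ for every constant }r.\tag{7}$$

Therefore $\mathbb E[h(x)G(z,u)]\approx\langle\tau_h,U^{-1}G\rangle=\langle U\tau_h,G\rangle$. Let $\bar G(u)=\mathbb E_{z'\sim\gamma}G(z',u)$. The difference $G-\bar G$ is orthogonal to all polynomials in $u$, so Lemma 3 gives

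$$\mathbb E[h(x)G(z,u)]\approx\mathbb E[h(x)\bar G(u)].\tag{8}$$

Define random polynomials $R_i\in\mathcal P_d$ and random numbers $m_\alpha$, for $|\alpha|\le q$, by

$$R_i(\cdot)=\sum_a\psi_a(x)\,(Ur_{a,i})(\cdot,u),\qquad m_\alpha=\mathbb E_{z'\sim\gamma}R(z')^\alpha .$$

By (7), $f_i(x)\approx R_i(z)$ in each such $L^r$. Expanding the product gives $m_\alpha=\sum_hh(x)g_{\alpha,h}(u)$. Here $g_{\alpha,h}$ has weighted degree at most $qd$, and by hypercontractivity its norm is at most $\mathrm{poly}(\ell)$, independently of $\xi$. Apply (8) to the expansions of $R(z)^\alpha$ and of $R(z)^\alpha m_\alpha$. We obtain

$$\mathbb Ef^\alpha\approx\mathbb Em_\alpha,\qquad\mathbb E[f^\alpha m_\alpha]\approx\mathbb Em_\alpha^2 .$$

Hence $\mathrm{Var}(m_\alpha)\approx\mathrm{Cov}(f^\alpha,m_\alpha)$. Using (7) once more and averaging over $u'$,

$$\mathrm{Var}(m_\alpha)\approx\sum_{h,\beta}\langle g_{\alpha,h},H_\beta\rangle\,\mathrm{Cov}_\nu(f^\alpha,t_{h,\beta}),\qquad t_{h,\beta}(x)=h(x)\,\mathbb E_{u'}(U^{-1}H_\beta)(x,u'),$$

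where $H_\beta$ ranges over the Hermite polynomials in $u$ that belong to $\mathcal W$.

Let $q'$ be the number of indices $\alpha$, and assume without loss of generality that $\eta\le1$. Fix $\xi=1/\mathrm{poly}(\ell)$ so that the accumulated errors above are at most $\eta^2/(20q')$. There are now $\mathrm{poly}(\ell)$ polynomials $t_{h,\beta}$. They are computable without knowing $f$, and their $L^4(\nu)$ norms are at most $\mathrm{poly}(\ell)$.

As tests, take the sets $\{t_{h,\beta}>\theta\}$, with $\theta$ on a grid of spacing $\zeta$ in $[-1/\zeta,1/\zeta]$. Up to an error of $\zeta\,\mathrm{poly}(\ell)$ in $L^2(\nu)$, each $t_{h,\beta}$ is a constant plus $\zeta$ times the sum of the indicators of its tests. Choose $1/\zeta$, and then $K'$, to be large enough polynomials in $\ell$. The hypothesis of the theorem then implies $\mathrm{Var}(m_\alpha)\le\eta^2/(10q')$ for all $\alpha$.

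By Chebyshev's inequality, some outcome has $|m_\alpha-\mathbb Em_\alpha|\le\eta/2$ for all $\alpha$ at once. The polynomials $R_i$ of that outcome satisfy the conclusion. ∎

### A.4 Proof of Lemma 1

Assume $q\ge4k$. Carbery–Wright bounds $\mathbb E_\gamma\prod_iR_i^2$ below by a positive constant, and hypercontractivity bounds $\mathbb E_\gamma\prod_iR_i^4$ above. For a small enough constant $\eta_0\le1$, the same is true of the $g_i$. The Paley–Zygmund and Markov inequalities then give a constant $c_1\in(0,1)$, independent of $q$, such that

$$\Pr\big[c_1\le|g_i|\le1/c_1\text{ for all }i\big]\ge c_1 .$$

Put $M=\max(1,|g_1|,\dots,|g_k|)$. For even $p\le q$, hypercontractivity and moment matching give $\mathbb EM^p\le(k+1)(2p^{d/2})^p$.

For an integer $L\ge\log(1/c_1)$, set $m=2k(2L+1)$ and

$$a(t)=t^m\prod_{j=-L}^L\Big(\frac{t+2^j}{1+2^j}\Big)^{2k},\qquad Q_0(g)=\sum_{\sigma\in\{\pm1\}^k}\Phi(\sigma)\prod_ia(\sigma_ig_i),\qquad W=\prod_ia(|g_i|).$$

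For $t\ge0$ we have $0\le a(-t)\le a(t)$ and $t^m\min(t,1)^m\le a(t)\le t^m\max(t,1)^m$. If $2^{-L}\le t\le2^L$, then some $2^j$ is within a factor 2 of $t$, and so $a(-t)\le9^{-k}a(t)$.

It follows that $\Phi(\mathrm{sign}\,g)Q_0\ge W/2$ when all $|g_i|$ lie in $[2^{-L},2^L]$. Otherwise $|Q_0|\le2^kW\le2^k2^{-Lm}M^p$, where $p=(2k+1)m$. Taking $q=4km$, we get

$$\mathbb E[\Phi(\mathrm{sign}\,g)Q_0]\ge\frac{c_1}2\big(c_1^{2k}\big)^m-2^k(k+1)\Big(2^{-L}(2p^{d/2})^{2k+1}\Big)^m .$$

Since $p=O(L)$, the right side is positive for a large enough constant $L$. The degree of $Q_0$ is at most $q/2$, so $\mathbb EQ_0^2$ is bounded by a constant. Rescaling $Q_0$ gives $Q$. ∎

### A.5 Proof of Thm. 4

Let $f_1,\dots,f_k$ define $F$. We may assume $\|f_i\|=1$, since a zero polynomial can be replaced by a constant. We first assume that exact moments are available, and account for sampling at the end.

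**A potential.** For a region $S$, put $b(S)=\log(1/\mu(S))$ and

$$\Psi(S)=\sum_{i=1}^k\log\|f_i\|_{\mu_S}+(kd+1)\,b(S).$$

The measure $\mu_S$ is $(\ell_0+b(S))$-dense. By (2), $\Psi(S)\ge b(S)-O(\ell_0)$ and $\Psi(\mathbb R^n)\le O(\ell_0)$. Consider any sequence of regions that starts at $\mathbb R^n$ and lowers $\Psi$ by at least $1$ at each step. It contains at most $\Delta=O(\ell_0)$ regions, and each has $b(S)=O(\ell_0)$.

Fix $\ell=O(\ell_0)$ so that $\ell_0+b(S)\le\ell/2$ for all such regions. With $q,\eta_0$ from Lemma 1, set

$$\rho=\frac1{2(k+2)\Delta},\qquad\kappa=\frac{\rho^{2kd+k+1}}4,\qquad\eta=\eta_0(\kappa/2)^q .$$

**Partitioning one region.** Let $S$ be such a region. In this part and the next, masses are relative to $\mu_S$. Put $\tilde f_i=f_i/\|f_i\|_{\mu_S}$ and $\mathbf v=(\tilde f^\alpha)_{|\alpha|\le q}$. Step 2 of Figure 1 discards mass at most $\rho$, by Markov's inequality.

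Every cell $X$ created below will have mass at least $1/\mathrm{poly}(\ell)\ge2^{-\ell/2}$, so $\mu_X$ is $\ell$-dense. By Thm. 2, the $\tilde f_i$ have the representation required in Thm. 3, with $K=\mathrm{poly}(\ell)$. By (2), $\mathbb E[|\mathbf v|^2\mid X]\le K_1^2$ for some $K_1=\mathrm{poly}(\ell)$.

The vector $\mathbf v$ has constant dimension. So the ball of radius $K_1$ can be covered by $J=\mathrm{poly}(\ell)$ disjoint cubes of diameter $1/(2K')$. We keep the means $\mathbb E[\mathbf v\mid X]$ of different cells in different cubes. In particular, there are never more than $J$ cells.

Suppose that a cell $X$ of mass $w\ge\rho/J$ has a test whose covariance with some $\tilde f^\alpha$ exceeds $1/K'$ in absolute value. Split $X$ by this test. By Cauchy–Schwarz, each part has mass at least $w/(K_1K')^2$, and the energy

$$\sum_X\mu_S(X)\,\big|\mathbb E[\mathbf v\mid X]\big|^2$$

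increases by at least $w/K'^2$. Then merge each part with the cell, if there is one, whose mean lies in the same cube. The merged mean stays in that cube, and the merges lower the energy by at most $w/(4K'^2)$.

The energy never exceeds $K_1^2$, so the process stops after $\mathrm{poly}(\ell)$ splits. Discard the cells of mass below $\rho/J$, whose total mass is at most $\rho$. The conclusion of Thm. 3 holds on each remaining cell.

**Restarting.** Call a remaining cell *good* if $\mathbb E[\tilde f_i^2\mid X]\ge\kappa$ for all $i$. Let $S_i$ be the union of the remaining cells for which $i$ is the first index violating this condition. Discard each $S_i$ of mass below $\rho$. For every other $S_i$,

$$\Psi(S_i)-\Psi(S)\le\tfrac12\log\kappa+\Big(\frac{k-1}2+kd+1\Big)\log\frac1\rho=-1 .$$

Repeat the construction on each of these regions. We obtain a tree with at most $\Delta$ levels and at most $k$ children per node. Each level discards $\mu$-mass at most $(k+2)\rho$. The good cells are therefore disjoint and cover at least half of $\mu$.

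It follows that on some good cell $X$, the conditional error of $F$ is at most $c_0^2/16$. This cell has $\mu(X)\ge2^{-\ell}$. It is reached by $\mathrm{poly}(\ell)$ choices from lists of length $\mathrm{poly}(\ell)$, so some advice string of $\mathrm{poly}(\ell)$ bits leads Figure 1 to it.

**Regression.** Let $R_i$ be the polynomials given by Thm. 3 on $X$. Since $X$ is good, $\|R_i\|^2\ge\kappa/2$. By the choice of $\eta$, Lemma 1 applies under $\mu_X$ to $g_i=\tilde f_i/\|R_i\|$. Cauchy–Schwarz gives

$$\mathbb E[yQ(g)\mid X]\ge c_0-2\sqrt{c_0^2/16}=c_0/2 .$$

Thus $(c_0/2)Q(g)\in\mathcal P_{qd}$ has squared loss at most $1-c_0^2/4$ on $X$. Any polynomial whose loss is within $c_0^2/8$ of the minimum has loss at most $1-c_0^2/8$, and clipping does not increase the loss. The output $h$ therefore has $\mathbb E[yh\mid X]\ge c_0^2/16$, and so $\mathbb E[yh]\ge2^{-\ell}c_0^2/16$.

**Sampling.** A run requests $\mathrm{poly}(\ell)$ lists of constant-degree moments. Each list is for a measure $\nu=\mu_X$, where $X$ is an explicitly given set with $\mu(X)\ge2^{-\ell}$. Answer the $t$-th request from the $t$-th of $\mathrm{poly}(\ell)$ independent batches of examples, shared by all advice strings. The set $X$ then depends only on earlier batches and on the advice.

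The tree above involves $2^{O(\ell)}$ requests. Fix any constant $C_1$. By Chebyshev's inequality and a union bound, batches of size $\mathrm{poly}(n,2^\ell)$ ensure the following with probability $0.99$. In each of these requests, the error $e(p)$ of the empirical mean satisfies $|e(p)|\le2^{-C_1\ell}\|p\|$ for all $p$ of the relevant degree. For large enough $C_1$, (2) gives $|e(p)|\le2^{-\ell}\|p\|_{L^1(\nu)}$.

By the Hahn–Banach theorem, $e(p)=\mathbb E_\nu[\chi p]$ for some function $\chi$ with $|\chi|\le2^{-\ell}$. The empirical moments are thus the *exact* moments of the $(\ell+1)$-dense probability measure $(1+\chi)\nu$. We apply Thms. 2 and 3 to this measure, the latter with accuracy $\eta/2$. Passing back to $\nu$ changes norms by a factor $1\pm O(2^{-\ell})$, and changes the relevant moments and covariances by at most $2^{-\ell}\mathrm{poly}(\ell)$. The argument above therefore holds after doubling $K$, $K'$ and the cutoff in step 2.

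For the regression, (2) shows that the Gram matrix of the Hermite basis under $\mu_X$ has eigenvalues between $2^{-O(\ell)}$ and $2^{O(\ell)}$. So $\mathrm{poly}(n,2^\ell)$ fresh examples suffice to solve the normal equations to the required accuracy.

Run all advice strings, aborting any run that exceeds the stated size bounds or meets a singular moment matrix. Select the output with the largest correlation on a fresh sample. By Hoeffding's inequality, $2^{O(\ell)}$ examples suffice to compare the $2^{\mathrm{poly}(\ell)}$ candidates. Evaluating a candidate requires evaluating $\mathrm{poly}(\ell)$ polynomials of constant degree. ∎

### A.6 Proof of Thm. 1

Let $\phi(t)=1-t$ for $t\le0$ and $\phi(t)=e^{-t}$ for $t>0$. This function is nonnegative and has a 1-Lipschitz derivative. Start with $H=0$. In each round, give the example $(x,y)$ the weight $w=-\phi'(yH(x))\in(0,1]$. The error of $\mathrm{sign}\,H$ is at most $\mathbb Ew$.

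Suppose that $\mathbb Ew\ge(32/c_0^2)\,\mathrm{opt}+\epsilon$. Then the reweighted distribution can be sampled by rejection, with acceptance probability at least $\epsilon$. Its marginal is at most $(B/\epsilon)\gamma$, and some member of $\mathcal T_{k,d}$ has error at most $c_0^2/32$ under it. Apply Thm. 4 with $\ell_0=\log(B/\epsilon)+O(1)$. It returns $h$ with $\mathbb E[w\,y\,h(x)]\ge\theta$, for a fixed $\theta=(\epsilon/B)^{O(1)}$. Replacing $H$ by $H+\theta h$ lowers $\mathbb E\phi(yH)$ by at least $\theta^2/2$.

Initially $\mathbb E\phi(yH)=1$. So within $2/\theta^2+1$ rounds, some iterate has error below $(32/c_0^2)\,\mathrm{opt}+\epsilon$. Run that many rounds, stopping early if rejection sampling exceeds its budget. Repeat and validate each call to Thm. 4 enough times to make the total failure probability at most $0.05$. Finally, choose the best iterate on a fresh sample, which adds at most $\epsilon$ to the error. Replacing $\epsilon$ by $\epsilon/2$ proves the theorem. ∎
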